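# Direct Policy Search at Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Direct Policy Search (ODPS) of Glasmachers and Schmidhuber learns from one number per episode. In every finite episodic POMDP its average success converges in probability to the optimum, but no rate is given. Here we determine which rates direct search can achieve. For every regular function $g$ with $\log N\ll g(N)\lesssim\sqrt N$ we construct a computable direct search with three properties: (1) Its average success converges almost surely. (2) Its expected regret after $N$ episodes is $O(g(N))$ if one of the enumerated programs is optimal. (3) If success is total reward and rewards take finitely many values, its expected regret against all policies, computable or not, is $O(N/g(N))$. No observability condition is needed, and no bound on the number of states or the episode length is known to the learner. We show that this trade-off is exact up to constant factors.

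## 1 Introduction

Reinforcement learning algorithms for partially observable Markov decision processes (POMDPs) can be grouped by the feedback they use. Model-based methods fit whole trajectories. They achieve polynomial sample complexity, or regret of order $\sqrt N$ up to logarithms, when the horizon is fixed and observations reveal enough about the hidden state [16,17,2].

Direct policy search uses only the success of each episode. ODPS [9] applies it to an enumeration of programs. Its main theorem says that the average success, taken at the ends of epochs, converges in probability to the supremum over these programs. Bandit theory offers rates relative to any single program, since programs can be treated as countably many arms [12,19]. But if no program is optimal, these bounds give no rate relative to the supremum. Zhuo, Gupta, and Nagarajan [21] recently obtained regret $O(\sqrt{N\log N})$ from total rewards alone, for fully observable processes of known size and fixed horizon. There the deterministic policies form a finite set, whereas in the setting of [9] they form a continuum.

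Fast learning on some problems can force slow learning on others. Lattimore [13] determined this price for favored arms, and Hadiji and Stoltz [10] for an unknown reward range. Both trade-offs have the product form that we find below, but both involve worst-case bounds. Kleinberg and Slivkins [11] used topological arguments to obtain lower bounds on fixed instances of Lipschitz bandits.

Our contribution is to replace the convergence theorem of [9] by an exact description of the achievable rates. Regret $O(g)$ on tasks with an optimal program is compatible with regret $O(h)$ on all total-reward tasks of finite resolution precisely when $g/\log N\to\infty$ and $gh=\Omega(N)$. In particular, total rewards alone suffice for regret $O(\sqrt N)$, without a logarithmic factor, in every finite episodic POMDP with finitely many reward values. Our constants depend on the task and, unlike those of [16,17,21], are not explicit.

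## 2 Learning in Episodic POMDPs

We use the setting of [9]. The sets of states $\mathbb S$, actions $\mathbb A$, and observations $\mathbb O$ are finite. At time $t$ the agent sees $o_t\sim\Omega_{s_t}$ and takes an action $a_t$. The state moves to $s_{t+1}\sim P_{s_t,a_t}$, and the agent receives a reward $r_t\sim R(s_t,a_t,s_{t+1})$ of finite variance. A policy maps histories $h_t=(o_1,a_1,r_1,\dots,o_t)$ to distributions over actions. A terminal state is reached at a time $T$ with $\sup_\pi\mathbb E^\pi[T]<\infty$.

### 2.1 Programs and Tables

Let $\mathrm{clip}_k$ be the projection onto $[-k,k]$, and let $[r]_k=2^{-k}\lfloor2^k\,\mathrm{clip}_k(r)\rfloor$. The *percept* of precision $k$ is $z_t=(o_t,[r_{t-1}]_k)$, with $r_0=0$. We assume that programs can read percepts. A *table* of precision $k$ and depth $H$ chooses $a_t$ as a function of $z_1,\dots,z_t$ for $t\le H$, and plays a fixed default action afterwards. It is also a table of every higher precision.

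A *library* is a sequence of policies $\pi_1,\pi_2,\dots$ computed by one total program from the index and the history. We require it to contain, for all $H$ and $k$, every deterministic policy that depends only on the first $H$ percepts of precision $k$. In particular, it contains all tables. The clocked programs of [9] form a library once these policies are included, which can only raise the benchmark. One may also include, for example, all polynomial-time or all primitive recursive policies.

### 2.2 Objectives and Regret

A *task* is a POMDP together with a success function $\eta(h_T)$ such that $\sup_\pi\mathbb E^\pi[\eta^2]<\infty$. This is the bounded-variance assumption of [9], because mixing two policies evenly shows that bounded variances force bounded means. Put
$$\rho(\pi)=\mathbb E^\pi[\eta],\qquad\rho^*=\sup_i\rho(\pi_i).$$

- A task is *solvable* if $\rho(\pi_i)=\rho^*$ for some $i$.
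- A task has *finite resolution* if $\eta$ is the total reward and, for some $k$, the supremum of $\rho$ over tables of precision $k$ equals $\rho^*$.

Lemma 1 below shows that every total-reward task with finitely many reward values has finite resolution, and that $\rho^*$ is then the supremum over *all* policies.

If episode $e$ uses the policy $\pi^{(e)}$, the *regret* is $R_N=\sum_{e=1}^N(\rho^*-\rho(\pi^{(e)}))$.

### 2.3 Direct Search

A *direct search* knows $\mathbb A$ and $\mathbb O$. It chooses $\pi^{(e)}$ from its own random bits and the earlier successes $\eta_1,\dots,\eta_{e-1}$. The policies read observations while they run, but the search never sees them.

To keep its arithmetic rational, our algorithm replaces $\eta$ by the integer *score* $Y=\lfloor\eta+U\rfloor$, with $U$ uniform on $[0,1)$. Almost surely, finitely many digits determine $Y$. We have $\mathbb E^\pi[Y]=\rho(\pi)$ and $\mathbb E^\pi[Y^2]\le\sigma^2$ for an unknown constant $\sigma\ge1$.

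The procedure $\mathrm{Est}(\pi;\nu,s)$ runs $\pi$ for $\nu$ groups of $s$ episodes and returns a median of the mean scores of the groups (cf. [7]). If the median is off by more than $\varepsilon$, then so are at least half of the groups. Chebyshev's inequality and a union bound over sets of groups give
$$\Pr\big(|\mathrm{Est}(\pi;\nu,s)-\rho(\pi)|>\varepsilon\big)\le\left(\frac{2\sigma}{\varepsilon\sqrt s}\right)^{\nu}.\tag{1}$$

## 3 Rate-Optimal Direct Policy Search

Like ODPS, our algorithm works in epochs and begins each one by selecting a program. That program then competes for episodes with a growing number of *searchers*.

A searcher exploits the fact that the value of a table is a polynomial in the unknown parameters of the POMDP. Scores need not identify these parameters. However, the values of finitely many test tables determine the values of all tables. A rough fit to the tests, followed by a Taylor expansion, reduces the search to a linear bandit problem whose dimension does not grow with the depth of the tables.

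A searcher is indexed by a pair $(m,q)\in\mathbb N^2$ and uses the following objects:

- $\mathbb W$ is the product of $\{1,\dots,m\}$ with the set of percepts of precision $m$.
- $\Theta_m$ is the compact convex polytope of all $\theta=(\mu,\bar P,\bar r,\bar v)$. Here $\mu$ and each $\bar P(\cdot\mid w,a)$ are distributions on $\mathbb W$, while $\bar r:\mathbb W\times\mathbb A\to[-m,m]$ and $\bar v:\mathbb W\to[-m,m]$.
- $\tau_1,\tau_2,\dots$ is an enumeration of the tables of precision $m$, each with a specified depth.
- For such a table $\tau$ of depth $H$,
$$F_\tau(\theta)=\mathbb E\Big[\sum_{t=1}^H\bar r(w_t,a_t)+\bar v(w_{H+1})\Big],$$
where $w_1\sim\mu$, $w_{t+1}\sim\bar P(\cdot\mid w_t,a_t)$, and $\tau$ reads the percept components of the $w_t$. This is a polynomial in $\theta$ with integer coefficients.

**Algorithm 1.** Searcher $(m,q)$

Run stages $L=1,2,\dots$. Stage $L$ is stopped after exactly $4^L$ episodes and proceeds as follows.

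1. Set $y_i=\mathrm{Est}(\tau_i;L,\lceil2^{L/2}\rceil)$ for $i\le q$. Let $\hat\theta$ minimize $\max_{i\le q}|F_{\tau_i}(\theta)-y_i|$ over the points of $\Theta_m$ with coordinates in $2^{-L}\mathbb Z$.
2. Let $\mathcal T_1$ be the finite set of tables of precision $m$ and depth $L^2$. For $\tau\in\mathcal T_1$, let $\mathbf x_\tau\in\mathbb Q^d$ list the Taylor coefficients of $F_\tau$ at $\hat\theta$ up to order $q$. The dimension $d$ does not depend on $L$.
3. For rounds $\ell=1,\dots,L$:
   - Choose at most $d$ tables $\tau'_i\in\mathcal T_\ell$ such that every $\tau\in\mathcal T_\ell$ satisfies $\mathbf x_\tau=\sum_ic_i(\tau)\mathbf x_{\tau'_i}$ with $|c_i(\tau)|\le1$.
   - Set $y'_i=\mathrm{Est}(\tau'_i;L-\ell+1,4^\ell)$ and $\hat\rho(\tau)=\sum_ic_i(\tau)y'_i$.
   - Let $\mathcal T_{\ell+1}=\{\tau\in\mathcal T_\ell:\hat\rho(\tau)\ge\max_{\mathcal T_\ell}\hat\rho-6dm2^{-\ell}\}$.
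4. Play a member of $\mathcal T_{L+1}$ in any remaining episodes.

The tables $\tau'_i$ exist by Cramer's rule: take a basis of maximal volume among the vectors $\mathbf x_\tau$. This is a barycentric spanner [5]. Step 3 is phased elimination for approximately linear bandits [15], with confidence levels in the style of [4]. Taylor features, taken in the action variable, were used for bandits in [18].

A function $g:\mathbb N\to\mathbb N$ is *regular* if it is computable, non-decreasing, and satisfies $g(4N)\le2g(N)$. Then $g(N)=O(\sqrt N)$. Up to constant factors, examples are $\log N\log\log N$ and $N^a$ for rational $a\in(0,1/2]$. Fix a regular $g$ with $g(N)/\log N\to\infty$, and define
$$X_n=\max\{N:g(N)\le2^ng(1)\},\qquad E_n=\lceil\log_2X_n\rceil,\qquad J_n=\big\lceil(2^n/E_n)^{1/4}\big\rceil.$$
The assumptions on $g$ give $E_n=o(2^n)$ and
$$X_{n+1}\ge4X_n,\qquad X_n\ge4^n,\qquad J_n\to\infty,\qquad J_n\le2^n,\qquad J_n^4E_n=O(2^n).\tag{2}$$
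Fix also an enumeration of the searchers.

**Algorithm 2.** Rate-Optimal Direct Policy Search

For epochs $n=1,2,\dots$, with $G=2^n$ and $J=J_n$:

1. *Exploration.* Set $y_i=\mathrm{Est}(\pi_i;E_n,J^3)$ for $i\le J$. Let $b_n$ be the least $i$ with $y_i\ge\max_{i'}y_{i'}-2/J$.
2. Let player $0$ always execute $\pi_{b_n}$. Let players $1,\dots,J$ be fresh copies of the first $J$ searchers. Write $u_j$ for the number of episodes given so far to player $j$, and $Y_{j,i}$ for its $i$-th score. Put
$$S_j(u)=\sum_{i=1}^u\mathrm{clip}_{\lceil\sqrt i\rceil}(Y_{j,i}),\qquad B_j=G/j^2\quad(j\ge1).$$
3. *Exploitation.* For $t=1,\dots,X_n$, give one episode to a player with the largest index. The index is $\infty$ if $u_j=0$, and otherwise
$$I_0=\frac{S_0(u_0)+G+t/G}{u_0},\qquad I_j=\frac{S_j(u_j)+B_j}{u_j}-\frac1{B_j}\quad(j\ge1).$$
Each searcher sees only its own, unclipped scores.

Choosing among learners by such indices is a form of regret balancing [1]. The shift $-1/B_j$ is adapted from [13].

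## 4 Formal Optimality

The first two theorems give the guarantees of the algorithms, and the third shows that they are best possible. Constants may depend on the task, the library, and $g$.

**Theorem 1.** *Let $g$ be regular with $g(N)/\log N\to\infty$. Algorithm 2 is a computable direct search with the following properties.*

*(i) In every task, $\frac1N\sum_{e=1}^N\eta_e\to\rho^*$ and $\rho(\pi_{b_n})\to\rho^*$ almost surely.*

*(ii) In every solvable task, $\mathbb E[R_N]=O(g(N))$.*

*(iii) In every task of finite resolution, $\mathbb E[R_N]=O(N/g(N))$.*

**Theorem 2.** *For every task of finite resolution there is a searcher whose regret, when it runs alone, satisfies $\mathbb E[R_N^4]=O(N^2)$.*

**Theorem 3.** *Let $|\mathbb A|\ge2$ and $|\mathbb O|\ge3$, and consider any direct search.*

*(a) Let $h>0$. If $\mathbb E[R_N]=O(h(N))$ in every total-reward task with rewards in $\{0,1\}$, then there are a solvable task of this kind and $c>0$ with $\mathbb E[R_N]\ge cN/h(N)-1$ for all $N$.*

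*(b) If the search is computable, then some task of this kind has computable parameters, a computable optimal policy, and $\limsup_N\mathbb E[R_N]/\sqrt N\ge1/1400$.*

*(c) If $\mathbb E[R_N]=O(\sqrt N)$ in every solvable task, then $\mathbb E[R_N]/\log N\to\infty$ in some solvable task.*

Part (c) is essentially known [3,10]. We include its short proof to complete the following characterization.

**Corollary 1.** *Let $|\mathbb A|\ge2$ and $|\mathbb O|\ge3$, let $g$ be regular, and let $h>0$. A direct search with expected regret $O(g)$ in every solvable task and $O(h)$ in every task of finite resolution exists if and only if*
$$\frac{g(N)}{\log N}\to\infty\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{g(N)h(N)}{N}>0.$$

Sufficiency is Theorem 1, and necessity follows from Theorem 3(a) and (c). In the proofs, $C$ denotes a finite constant that may change from line to line. It never depends on the stage, the epoch, or the time.

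**Lemma 1.** *Let $\eta$ be the total reward.*

*(a) There is $\lambda<1$ such that switching any policy to the default action after step $H$ changes its value by at most $C\lambda^H$.*

*(b) For all large $m$ there is $\theta^*\in\Theta_m$ with $F_\tau(\theta^*)=\rho(\tau)$ for all tables $\tau$ of precision $m$.*

*(c) If rewards take finitely many values, then the task has finite resolution and $\rho^*=\sup_\pi\rho(\pi)$.*

*Proof.* Discard the unreachable states. Every remaining non-terminal state $s$ is reached with positive probability by some fixed action sequence. Follow this sequence by an arbitrary policy, started afresh. Since $\sup_\pi\mathbb E^\pi[T]<\infty$, the expected duration from $s$ is at most an integer $K$, uniformly over policies and states.

Given the past and the current state, the continuation of a policy is again a policy. By Markov's inequality, each block of $2K$ steps ends the episode with conditional probability at least $1/2$. Thus $\Pr^\pi(T>t)\le C\lambda^t$. The mean one-step rewards are bounded, so (a) follows.

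Make terminal states absorbing with reward zero. The pairs $(s_t,z_t)$ then form a controlled Markov chain. Let $\mu$ and $\bar P$ describe this chain, let $\bar r$ be the mean one-step reward, and let $\bar v$ be the value of always playing the default action. Fill in unused entries arbitrarily. This gives (b) once $m$ exceeds $|\mathbb S|$, $\|\bar r\|_\infty$, and $\|\bar v\|_\infty$.

For (c), choose $k$ such that $[\cdot]_k$ separates the reward values. By drawing its random choices in advance, we can write any policy truncated at depth $H$ as a mixture of tables of precision $k$. Now apply (a). ∎

*Proof (of Theorem 2).* Fix $m\ge64\sigma$ so large that Lemma 1(b) holds and tables of precision $m$ have supremum $\rho^*$.

*Finitely many tests suffice.* By Hilbert's basis theorem, the ideal of $\mathbb R[\theta]$ generated by all the polynomials $F_{\tau_i}-\rho(\tau_i)$ is generated by those with $i\le q_0$, for some $q_0$. Put
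$$f(\theta)=\max_{i\le q_0}|F_{\tau_i}(\theta)-\rho(\tau_i)|,\qquad V=\{\theta\in\Theta_m:f(\theta)=0\}.$$
Then $\theta^*\in V$, and every $\theta\in V$ satisfies $F_\tau(\theta)=\rho(\tau)$ for *all* tables of precision $m$.

We use the Łojasiewicz inequality [6, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\kappa\le C|f_1|$ for some $\kappa\in\mathbb N$. It gives
$$\mathrm{dist}(\theta,V)^\kappa\le Cf(\theta)\qquad(\theta\in\Theta_m).$$
Choose $q\ge\max\{q_0,8\kappa\}$. We show that the regret $\Gamma_L$ of stage $L$ of searcher $(m,q)$ satisfies
$$\mathbb E[\Gamma_L^4]\le C\,16^L.\tag{3}$$
Since $0\le\Gamma_L\le2\sigma4^L$, we may assume that $L$ is large.

*Localization.* By (1), the estimates of step 1 are all accurate to $2^{-L/8}$, except with probability at most $q(2\sigma2^{-L/8})^L\le q16^{-L}$. The exceptional event contributes at most $C16^L$ to (3). We condition on an outcome of step 1 outside it.

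Some grid point is within $2^{-L}$ of $\theta^*$ in every coordinate. Comparing $\hat\theta$ with it gives $f(\hat\theta)\le2\cdot2^{-L/8}+C2^{-L}$. Hence there is $\theta'\in V$ with
$$\delta:=\|\theta'-\hat\theta\|_\infty\le C2^{-L/(8\kappa)}.$$

*Linearization.* Let $\tau\in\mathcal T_1$ and $H=L^2$. The polynomial $F_\tau$ consists of $H+1$ expectations. Each is a sum over paths of a product of at most $H+2$ factors: an entry of $\mu$, entries of $\bar P$, and a final entry of $\bar r$ or $\bar v$. Every factor is affine along the segment $\hat\theta+s(\theta'-\hat\theta)$, $s\in[0,1]$, which lies in $\Theta_m$.

A derivative of order $q+1$ in $s$ replaces $q+1$ factors by their increments, in at most $(H+2)^{q+1}$ ways. Sum absolute values over the path, from its last state backwards. An unreplaced probability factor contributes $1$, an unreplaced final factor at most $m$, and a replaced factor at most $|\mathbb W|\delta$. The Taylor remainder is therefore at most
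$$m(H+1)\big((H+2)|\mathbb W|\delta\big)^{q+1}.$$
For large $L$ this is at most $2^{-L}$, since $q+1>8\kappa$. Let $\boldsymbol\xi$ list the monomials in $\theta'-\hat\theta$ of degree at most $q$. As $F_\tau(\theta')=\rho(\tau)$, we obtain
$$|\rho(\tau)-\langle\mathbf x_\tau,\boldsymbol\xi\rangle|\le2^{-L}\qquad(\tau\in\mathcal T_1).\tag{4}$$

*Elimination.* For the analysis, continue all rounds beyond the end of the stage, but count only the regret of the first $4^L$ episodes. Say that round $\ell$ *fails* if some $y'_i$ is off by more than $m2^{-\ell}$. By (1), this has probability at most $d\,32^{-(L-\ell+1)}$. If the round does not fail, then (4) gives
$$|\hat\rho(\tau)-\rho(\tau)|\le dm2^{-\ell}+(d+1)2^{-L}\le3dm2^{-\ell}\qquad(\tau\in\mathcal T_\ell).$$
In that case a best table of $\mathcal T_\ell$ survives, and all survivors are within $12dm2^{-\ell}$ of it in value.

Let $\ell_0$ be the first failing round, or $L+1$ if there is none. By Lemma 1(a), the best table in $\mathcal T_1$ has value at least $\rho^*-C2^{-L}$. So for $\ell\le\ell_0$, every table in $\mathcal T_\ell$ has value at least $\rho^*-C2^{-\ell}$. The sets $\mathcal T_\ell$ are nested, and hence
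$$\Gamma_L\le C\Big(L2^{L/2}+\sum_{\ell=1}^L(L-\ell+1)2^\ell+4^L2^{-\ell_0}\Big)\le C2^L\big(1+2^{L-\ell_0}\big).$$
Moreover, $\mathbb E[16^{L-\ell_0}]\le1+d\sum_{i\ge0}16^i32^{-i-1}\le C$. This proves (3).

The first $N$ episodes lie in stages with $4^L\le4N$. Minkowski's inequality and (3) give $\mathbb E[R_N^4]^{1/4}\le C\sqrt N$. ∎

*Proof (of Theorem 1).* Every decision is a finite computation on integer scores, so the algorithm is a computable direct search. If episode $N$ lies in epoch $n\ge2$, then $X_{n-1}<N\le CX_n$ by (2). Regularity of $g$ gives
$$N\ge4^{n-1},\qquad2^{n-1}\le g(N)\le C2^n.\tag{5}$$

*Exploration.* By (2), the exploration phase of epoch $n$ has regret at most $C2^n$. By (1), for large $n$ all its estimates are accurate to $1/J$, except with probability at most
$$J\big(2\sigma/\sqrt J\big)^{E_n}\le J4^{-E_n}\le1/X_n.$$
When they are accurate, $\rho(\pi_{b_n})\ge\max_{i\le J}\rho(\pi_i)-4/J$. The Borel–Cantelli lemma gives $\rho(\pi_{b_n})\to\rho^*$ almost surely.

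In a solvable task, let $i^*$ be the least optimal index. For large $n$ and accurate estimates, $i^*$ passes the test that defines $b_n$, and the finitely many smaller indices do not. Thus
$$\Pr(b_n\ne i^*)\le1/X_n\qquad\text{for large }n.\tag{6}$$

*Comparison with a reference player.* Fix an epoch and condition on everything before its exploitation phase. We may generate an independent infinite run of each player in advance, which the algorithm then reveals episode by episode. We use two choices of a reference player $*$ and a value $v$:

- (A) $*$ is player $0$, and $v=\rho(\pi_{b_n})$.
- (B) The task has finite resolution, $*$ is the searcher of Theorem 2, and $v=\rho^*$. This searcher takes part in all late epochs.

In both cases, $A_l=\max_{0\le u<2^{l+1}}(uv-S_*(u))\ge0$ satisfies
$$\mathbb E[A_l^4]\le C4^l\qquad(l\ge0).\tag{7}$$
To see this, split $uv-S_*(u)$ into regret relative to $v$, clipping bias, and a martingale. The regret is zero in case (A). In case (B) it is non-decreasing in $u$ and bounded by Theorem 2. The bias of the $i$-th clipped score is at most $\sigma^2/\sqrt i$, for a total of at most $2\sigma^2\sqrt u$. The martingale increments $\zeta_i$ satisfy $|\zeta_i|\le4\sqrt i$ and have conditional variance at most $\sigma^2$. The inequalities of Doob and Burkholder therefore give
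$$\mathbb E\max_{u\le K}\Big(\sum_{i\le u}\zeta_i\Big)^4\le C\,\mathbb E\Big(\sum_{i\le K}\zeta_i^2\Big)^2\le C(16\sigma^2+\sigma^4)K^2,$$
which proves (7).

Stop the phase after a fixed number $M\le X_n$ of steps, and let $u_j$ denote the counts at that time. Consider a player $j\ne*$ with $u_j\ge1$. Let $Y'_j$ be its last clipped score, and let $D_j=(v-I_*)^+$, evaluated when $j$ was last chosen. At that moment $I_j\ge v-D_j$. For $j\ge1$ this yields
$$u_jv-S_j(u_j)\le B_j+u_jD_j-\frac{u_j-1}{B_j}+|v-Y'_j|,\tag{8}$$
which is also true when $u_j=1$. For unused players put $D_j=0$ and $Y'_j=v$.

Let $\Lambda_j$ be the sum of $v-\rho(\pi^{(e)})$ over the episodes of player $j$. A player is chosen before its score is seen, so
$$\mathbb E[\Lambda_j]\le\mathbb E[u_jv-S_j(u_j)]+2\sigma^2\sqrt{\mathbb E[u_j]}.$$
Bounding $(v-Y'_j)^2$ by the sum of the corresponding squares over all episodes of $j$ gives $\mathbb E|v-Y'_j|\le2\sigma\sqrt{\mathbb E[u_j]}$. With $x=\mathbb E[(u_j-1)^+]$ and $c=2\sigma+2\sigma^2$, we have $c\sqrt{1+x}-x/B_j\le c+c^2B_j/4$. Since $\sum_jB_j\le2G$ and $J\le G$, summing (8) yields
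$$\sum_{j\ge1,\,j\ne*}\mathbb E[\Lambda_j]\le CG+\mathbb E\sum_{j\ge1,\,j\ne*}u_jD_j.\tag{9}$$
In case (B), the same argument applied to $I_0$ gives
$$\mathbb E[\Lambda_0]\le G+M/G+c\sqrt M+\mathbb E[u_0D_0].\tag{10}$$

*Part (ii).* Take case (A), and put $\beta_p=G+2^p/G$. If $j$ was last chosen at a step $t\in[2^p,2^{p+1})$, then
$$D_j\le Z_p:=\sum_{l=0}^p2^{-l}(A_l-\beta_p)^+.$$
The players last chosen in this interval have together received at most $2^{p+1}$ episodes. Hence, for all $M$ simultaneously,
$$\sum_{j\ge1}u_jD_j\le Q_n:=\sum_{p\ge0}2^{p+1}Z_p.$$
Use $(A-\beta)^+\le A^4/\beta^3$ and (7), and split the sum at $2^p=G^2$. This gives
$$\mathbb E[Q_n]\le C\sum_{p\ge0}\frac{4^p}{(G+2^p/G)^3}\le CG.\tag{11}$$
Since $\Lambda_0=0$, the expected exploitation regret relative to $\rho(\pi_{b_n})$ is at most $CG$. In a solvable task, the event in (6) adds at most $2\sigma$. Summing over the epochs up to $n$ gives $C2^n$, and (5) proves (ii).

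*Part (iii).* Take case (B). Now every $j\ne*$ has $D_j\le Z+1/B_*$, where $Z=\sum_{l\ge0}2^{-l}(A_l-B_*)^+$. By (7),
$$\mathbb E[Z]\le C\sum_{l\ge0}\min\{2^{-l/2},\,2^l/B_*^3\}\le C/B_*\le C/G.$$
Theorem 2 gives $\mathbb E[\Lambda_*]\le C\sqrt M$. Together with (9), (10), and $\sqrt M\le G+M/G$, this bounds the expected exploitation regret by $C(G+M/G)$.

Let episode $N$ lie in epoch $n$. Each earlier epoch $k$ has $M=X_k\le4^{k-n+1}N$, and the current epoch has $M\le N$. The finitely many epochs without the reference player cost a constant. Altogether $\mathbb E[R_N]\le C(2^n+N/2^n)$, and (5) proves (iii).

*Part (i).* Take case (A) in every epoch. The bounds (8) and (11) hold in every task. By (11), Markov's inequality, and the Borel–Cantelli lemma, almost surely $Q_k\le3^k$ for all large $k$.

Up to episode $N$ in epoch $n$, at most $\sum_{k\le n}J_k\le C2^{n/4}\le CN^{1/8}$ searcher copies have been started. For each of them, the clipping bias and the term $|v-Y'_j|$ are at most $C\sqrt N$. Let $M_k$ be the number of exploitation episodes of epoch $k$ up to episode $N$. Summing (8) pathwise gives
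$$0\le R_N\le\sum_{k\le n}M_k\big(\rho^*-\rho(\pi_{b_k})\big)+\sum_{k\le n}(C2^k+Q_k)+CN^{5/8}+|\mathcal M_N|.$$
Here $\mathcal M_N$ is the sum of the conditionally centered clipped scores of all searcher episodes. It is a martingale with increments of bounded variance, so it is $o(N)$ almost surely by the strong law for martingales. The first sum is $o(N)$ because $\rho(\pi_{b_k})\to\rho^*$, and the second is $O(3^n)=o(N)$ by (5). Thus $R_N=o(N)$ almost surely. The same strong law, applied to $\sum_e(\eta_e-\rho(\pi^{(e)}))$, proves (i). ∎

*Proof (of Theorem 3).* We use actions $0,1$ and observations $0,1,\#$. Any further actions behave like action $0$.

*A family of tasks.* Let $(\alpha,\beta)\in[0,1]^2$. The symbols $0,1,\#$ are shown independently with probabilities $\frac12,\frac14,\frac14$, until the first $\#$. A hidden register starts empty. While empty, it copies each bit shown with probability $1/2$, and then keeps that bit. Let $\xi$ be its final content, with $\xi=1/3$ if it is still empty.

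The action $a$ taken at $\#$ ends the episode and earns a Bernoulli reward with mean
$$\tfrac12+\tfrac18\big(\beta+a(\xi-\alpha)\big)\in\big[\tfrac38,\tfrac34\big].$$
Earlier actions have no effect and earn nothing. This POMDP has nine non-terminal states. Given the observed bit string $w=w_1\cdots w_l$, the mean of $\xi$ is
$$x=x(w)=\sum_{i=1}^lw_i2^{-i}+2^{-l}/3.$$
Encoding binary expansions by a probabilistic automaton goes back to Rabin [20].

Let $p_\pi(w)$ be the probability that $\pi$ ends with action $1$, given $w$. The gap of $\pi$ to the optimum is
$$\Delta(\pi)=\tfrac18\,\mathbb E\big[\,|p_\pi(w)-\mathbf 1\{x>\alpha\}|\cdot|x-\alpha|\,\big]\le\tfrac18.$$
Changing $(\alpha,\beta)$ by $\varepsilon$ in the $\ell_1$ norm changes every policy value by at most $\varepsilon/8$. By coupling the successes, $\mathbb E[R_N]$ is $N^2$-Lipschitz in $(\alpha,\beta)$.

*Two nearby tasks.* Compare $(\alpha_0,\beta_0)$ with
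$$(\alpha_1,\beta_1)=\big(\alpha_0+\varphi,\ \beta_0+\varphi\Pr(x>\alpha_0)\big),\qquad\varphi>0.$$
Write $\Delta_0,\Delta_1$ for the gaps and $\mathcal R_0,\mathcal R_1$ for the expected regrets after $N$ episodes. Put $\psi(\pi)=\mathbb E|p_\pi(w)-\mathbf 1\{x>\alpha_0\}|$. The formula for the gap shows that, for all $\pi$ and $s>0$,
$$\psi(\pi)\le\Pr(|x-\alpha_0|\le s)+8\Delta_0(\pi)/s,\tag{12}$$
$$\Delta_0(\pi)+\Delta_1(\pi)\ge\gamma:=\tfrac18\,\mathbb E\big[\min\{x-\alpha_0,\alpha_1-x\}^+\big].$$
The two values of $\pi$ differ by at most $\varphi\psi(\pi)/8$. Bernoulli laws satisfy $\mathrm{KL}(p,p')\le(p-p')^2/(p'(1-p'))$, so one episode contributes at most $\varphi^2\psi(\pi)^2$ to the divergence between the two runs of the search.

The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $\Pr_0(A)+\Pr_1(A^c)\ge\frac12e^{-\mathrm{KL}(\Pr_0,\Pr_1)}$ for every event $A$. Take $A=\{\sum_{e\le N}\Delta_0(\pi^{(e)})\ge N\gamma/2\}$. With the chain rule for the divergence, this gives
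$$\mathcal R_0+\mathcal R_1\ge\frac{N\gamma}4\exp\Big(-\varphi^2\,\mathbb E_0\sum_{e\le N}\psi(\pi^{(e)})^2\Big).\tag{13}$$

*Part (a).* The closed sets $\{(\alpha,\beta):\mathbb E[R_N]\le C_0h(N)\text{ for all }N\}$, for $C_0\in\mathbb N$, cover $[0,1]^2$. By Baire's theorem, one of them contains an open square. Choose $(\alpha_0,\beta_0)$ in this square such that $\alpha_0\in(0,1)$ is dyadic, with $k$ binary digits. The optimal decision $\mathbf 1\{x>\alpha_0\}$ depends only on the first $k$ observations, so this task is solvable.

Let $i\ge k$. If $|w|<i$, then $2^ix(w)$ has distance $1/3$ from the integers. Thus $|x-\alpha_0|\le2^{-i}/4$ forces $w$ to begin with one of two strings of length $i$, which has probability at most $2^{1-i}$. Consequently there is $K$ with $\Pr(|x-\alpha_0|\le s)\le Ks$ for all $s>0$. Optimizing $s$ in (12) gives $\psi^2\le32K\Delta_0$.

Now let $\varphi=2^{-i}$. With probability at least $2^{-k-3}\varphi$, the string $w$ begins with the $k$ digits of $\alpha_0$, then $i-k$ zeros, then $01$. In that event $x-\alpha_0\in(\varphi/4,\varphi/2)$. Hence $\gamma\ge c_0\varphi^2$ with $c_0=2^{-k-8}$.

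Given $N$, choose a power of two $\varphi$ with
$$6C_0h(N)\le Nc_0\varphi^2/4<24C_0h(N).$$
If $h(N)/N$ is below a suitable positive constant, then $\varphi\le2^{-k}$ and $(\alpha_1,\beta_1)$ lies in the open square. Inequality (13) then gives $2\ge6\exp(-32K\varphi^2\mathcal R_0)$. Therefore $\mathcal R_0\ge1/(32K\varphi^2)\ge cN/h(N)$. For the remaining $N$, the claimed bound is non-positive once $c$ is small enough.

*Part (b).* The numbers $x(w)$ are dense in $[0,1]$, so any open square contains a point $(x^*,\beta_0)$ with $\delta:=\Pr(x=x^*)>0$. Choose $s>0$ with $\Pr(|x-x^*|\le2s)\le2\delta$, and put
$$\varphi=\frac1{4\delta\sqrt N},\qquad\alpha_0=x^*-\varphi/2.$$
For large $N$, both tasks lie in the square. We have $\gamma\ge\delta\varphi/16$, and (12) gives $\psi^2\le8\delta^2+16\Delta_0/s^2$. So (13) yields
$$\mathcal R_0+\mathcal R_1\ge\frac{\sqrt N}{256}\exp\Big(-\frac12-\frac{\mathcal R_0}{\delta^2s^2N}\Big).$$
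For large $N$, either $\mathcal R_0>\sqrt N$ or the right side exceeds $\sqrt N/700$. By continuity, for every large $N$ the square contains a rational point with $\mathbb E[R_N]>\sqrt N/1400$.

A computable search is a probabilistic Turing machine that produces each action in finite time almost surely. At a rational point, $\mathbb E[R_N]$ can therefore be computed to any accuracy, by enumerating finite runs until their total probability is close to one. Hence exhaustive search finds such a point and such an $N$, and the Lipschitz bound supplies a neighborhood on which the strict inequality persists.

Enumerate all bit strings as $w^{(1)},w^{(2)},\dots$. We can now compute nested closed rational squares such that the $i$-th has diameter at most $2^{-i}$, avoids the line $\alpha=x(w^{(i)})$, and satisfies $\mathbb E[R_{N_i}]>\sqrt{N_i}/1400$ throughout, for some $N_i\ge i$. Their common point $(\alpha,\beta)$ is computable. As $\alpha$ differs from every $x(w)$, the optimal decision $\mathbf 1\{x(w)>\alpha\}$ is computable too.

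*Part (c).* Consider one-step episodes in which action $0$ pays $1$ and action $1$ pays $0$. In a second task, action $1$ instead pays $2/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. Both tasks are solvable, and in both the wrong action has gap $1$. Let $\mathcal R_0$ and $\mathcal R_\varepsilon$ be the expected regrets. The divergence between the two runs, with actions included, is $-\mathcal R_0\log(1-\varepsilon)$.

Apply the Bretagnolle–Huber inequality to the event that action $1$ is used at least $N/2$ times. It gives $\mathcal R_0+\mathcal R_\varepsilon\ge\frac N4(1-\varepsilon)^{\mathcal R_0}$. The left side is $O(\sqrt N)$, so $\liminf_N\mathcal R_0/\log N\ge-1/(2\log(1-\varepsilon))$. Let $\varepsilon\to0$. ∎

## 5 Discussion

Theorem 1(i) strengthens both convergence guarantees of [9] under the same assumptions: convergence is almost sure, and the average is no longer restricted to the ends of epochs. Parts (ii) and (iii) add rates. The choice $g(N)\asymp\sqrt N$ gives $O(\sqrt N)$ in both classes of tasks, while $g(N)\asymp N^a$ gives the pair $(N^a,N^{1-a})$.

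The motivating assumption of ODPS is that some optimal policy is computable. By Theorem 3(b), this assumption alone does not allow a computable direct search to beat $\sqrt N$. The situation changes once the policy is known to lie in a library, for instance through a computable bound on its running time. Then nearly logarithmic regret is possible, at the price stated in Corollary 1.

With arbitrary real rewards and total reward as success, Algorithm 2 still has expected regret at most $CN/g(N)$ relative to the supremum over tables of any fixed precision. If that supremum equals $\rho^*$, this is part (iii). If it is smaller, part (i) and bounded convergence make the expected regret eventually negative.

Relative to $\rho^*$ itself, no rate holds in all tasks. This follows from Devroye's argument [8]. Let the first reward be $1/i$ with probability $p_i>0$, let the next hidden state be a label $c_i\in\{0,1\}$, and pay $1$ for guessing it. Let $m_N$ be the total mass of the indices with $p_i\le1/(2N)$. The expected number of errors on these indices in $N$ episodes is at most $Nm_N$. Averaged over uniformly random labels it is at least $Nm_N/4$, since such an index is new with probability at least $1/2$. By the reverse Fatou lemma, some fixed labeling has $\limsup_N\mathbb E[R_N]/(Nm_N)\ge1/4$. A suitable choice of $(p_i)$ makes $m_N$ decay arbitrarily slowly.

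Our method is direct in the feedback it uses, but its searchers fit a parametric surrogate internally, which ODPS does not. They also enumerate very large sets of tables, and we make no claim of computational efficiency. Theorem 3(a) and (b) concern direct search only; learners that inspect trajectories may face a different trade-off.

## 6 Conclusion

We have determined the pairs of regret rates that direct policy search can achieve on solvable tasks and on tasks of finite resolution. Their product must be at least of order $N$, and the first must grow faster than $\log N$. For every regular first rate meeting this condition, one computable algorithm attains the optimal pair from a single number per episode, and it converges almost surely in every task covered by ODPS.
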